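# How Much Does a Perturbed Test Batch Help? Sharp Label Thresholds for Transductive Robustness in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2021) formalized defenses that see a whole adversarially perturbed test batch before predicting. They stated that on Gaussian data with $\ell_\infty$ perturbations, such a defense can replace about $\sqrt d/\log d$ labels by a constant number. We show that this statement is false, and we determine what transduction does achieve.

Let the class mean be standard Gaussian, the noise variance $\sigma^2=\Theta(\sqrt d)$ and the radius $\epsilon<1/3$, and let the attacker know the training set. We find the label threshold, with its leading constant, for every polynomial batch size. The gain over induction is a factor of $1$ up to batch size $d^{1/2}$ and rises to exactly $2$ at $d^{3/4}$. No batch size gains more. Between the two thresholds, the optimal number of mistakes is $\Theta(\sigma^2/\log d)$.

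For means with i.i.d. coordinates from a symmetric, compactly supported prior, we prove a dichotomy. One label and a batch of size $\tilde O(\sigma^2)$ suffice if the support has a gap wider than $2\epsilon$. If every gap is narrower than $2\epsilon$, then $\Omega(\sigma^2/\log d)$ labels are needed at every batch size.

## 1 Introduction

Adversarial robustness can require many more labels than ordinary accuracy. In the Gaussian model of Schmidt et al. [3], a constant number of labels gives high accuracy, while $\ell_\infty$ robustness needs $\Omega(\sqrt d/\log d)$. Clean unlabeled data remove this cost [5, 6, 7].

A transductive defense hopes to get the same benefit from the test batch, even though the attacker has perturbed it. Chen et al. [1] formalized this game. Their main theoretical evidence for transduction was a separation from induction in the Gaussian model.

We first show that their separation fails for every batch size (Proposition 1). We then solve the game for a Gaussian prior on the mean (Theorem 1). With $\sigma^2=\Theta(\sqrt d)$, $\epsilon<1/3$ and $m=d^\gamma$ test points, the optimal error drops from $1/2$ to $0$ when the number of labels crosses

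$$
n^*=\frac{\epsilon^2\sigma^2}{\log d}\times
\begin{cases}
1, & \gamma\le 1/2,\\
1/(4\gamma-1), & 1/2\le\gamma\le3/4,\\
1/2, & \gamma\ge 3/4 .
\end{cases}
$$

The lower bound rests on a *relabeling attack*, which makes a chosen set of test points appear to belong to the other class by moving the *remaining* points. The attack is efficient and never consults the defense. A spectral defense attains the same threshold.

Finally, we identify priors for which a large separation does exist (Theorem 2). With binary means and a batch of size $\tilde O(\sqrt d)$, one label gives zero mistakes with overwhelming probability, while induction needs $\Omega(\sqrt d/\log d)$ labels.

These results have limits. The upper bounds average over the mean and require $\epsilon<1/3$. The attacks use knowledge of the training set, which the threat model of [1] grants. We do not treat the boundaries between regimes.

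## 2 Preliminaries

**Notations.** Logarithms are natural, and limits are taken as $d\to\infty$. Constants may depend on all fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. We write $\Phi$ for the standard normal distribution function and $Q=1-\Phi$. For a matrix $X$, $X_i$ is row $i$, and $X_S$ is the submatrix on a set $S$ of columns.

**Data model.** A mean $\mu\in\mathbb R^d$ is drawn from a prior. Given $\mu$, examples are i.i.d., with a uniform label $y\in\{\pm1\}$ and features $y\mu+\sigma z$, where $z\sim\mathcal N(0,I)$. The training set $D$ has $n$ examples. The test set $V$ has $m$ examples, with label vector $y$ and feature matrix
$$X=y\mu^\top+\sigma Z.$$

Except in Theorem 2, the prior is $\mathcal N(0,I)$. Then $\mu\mid D\sim\mathcal N(w,s^2I)$, where
$$
w=\frac{1}{n+\sigma^2}\sum_{(x,y)\in D}yx,\qquad s^2=\frac{\sigma^2}{n+\sigma^2}.
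$$
The coordinates $w_j$ are i.i.d. $\mathcal N(0,n/(n+\sigma^2))$.

## 3 Transductive Robustness on Gaussian Data

### 3.1 The threat model

> **Definition 1 (the game of [1], with $\ell_\infty$ perturbations).**
>
> **Attacker.** Knowing $D$, $V$ and the defense, the attacker sends $X'$ with $\max_{ij}|X'_{ij}-X_{ij}|\le\epsilon$.
>
> **Defender.** From $D$, $X'$ and private randomness, the defender predicts all $m$ labels.
>
> **Referee.** The loss is the fraction of wrong predictions.

Let $R(n,m)$ be the infimum over defenses of the supremum over attacks of the expected loss. Guessing gives $R\le1/2$. For $m=1$, a defense is just a possibly randomized classifier, as noted in [8]. So $R(n,1)$ is the inductive optimum.

We may describe attacks as if they knew $\mu$. The attacker can substitute a sample from the posterior of $\mu$ given $(D,V)$, which leaves the joint law of $(D,y,X')$ unchanged.

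### 3.2 The separation claimed by Chen et al.

**Proposition 1.** *For the prior $\mathcal N(0,I)$, all $n,m\ge1$ and all $\sigma,\epsilon>0$,*
$$R(n,m)\ge \tfrac12-d\,e^{-\epsilon^2\sigma^2/(2n)}.$$

*Proof.* We have $\|w\|_\infty\le\epsilon$ except with probability $2de^{-\epsilon^2\sigma^2/(2n)}$. On this event, apply the perturbation of [3] to every point, sending
$$X'=X-yw^\top=y(\mu-w)^\top+\sigma Z.$$
Given $D$, the vector $\mu-w$ is symmetric, so $(X',y)$ and $(X',-y)$ have the same law. Every prediction is then wrong with probability $1/2$. ∎

Chen et al. normalize $\|\mu\|_2^2=d$. Lemma 3 in Appendix B transfers our bounds to the uniform prior on that sphere. Consequently, for fixed $\epsilon$ and $n\le\epsilon^2\sigma^2/(16\log d)$, every defense has error $1/2-o(1)$ on some such $\mu$, whatever $m$ is. This is the range of $n$ in which [1, Appendix C] claims arbitrarily small error.

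Their defense builds two classifiers from the perturbed point and compares them on a held-out part of $D$, using Hoeffding's inequality. That step requires the perturbed point to be independent of the held-out data, but the attacker knows $D$.

### 3.3 The sharp threshold

**Theorem 1.** *Fix $\epsilon\in(0,\frac13)$, $\kappa\in(0,1)$, $\gamma\ge0$ and $a>0$. Let $\mu\sim\mathcal N(0,I)$ and*
$$
\sigma^2=d^{\kappa+o(1)},\qquad m=d^{\gamma+o(1)},\qquad n=(a+o(1))\frac{\epsilon^2\sigma^2}{2\log d}.
$$
*Put $\psi=\min\{\kappa,\max\{0,3\kappa-2\gamma\}\}$.*

1. *If $a<\frac1{1-\psi}$, then $R(n,m)\to\frac12$.*
2. *If $\gamma>\kappa$ and $a>\frac1{1-\psi}$, then $R(n,m)=O\big(\frac{\sigma^2}{m\log d}\big)$, and error $O(\sigma^2/m)$ is attainable in polynomial time. If also $a<\frac1{1-\kappa}$, then $R(n,m)=\Theta\big(\frac{\sigma^2}{m\log d}\big)$.*
3. *If $a>\frac1{1-\kappa}$, then w.o.p. an inductive linear classifier makes no mistakes under any attack.*

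*The limit $R\to\frac12$ in (1) and the limit $R\to0$ in (2) and (3) also hold for $\mu$ uniform on the sphere of radius $\sqrt d$.*

For $\gamma\le\kappa$ we have $\psi=\kappa$, so (1) and (3) meet and the batch does not lower the threshold. By Proposition 1, no batch size lowers it by more than a factor $1/(1-\kappa)$. Taking $\kappa=1/2$ gives the formula in the introduction.

## 4 An Attack against All Transductive Defenses

Subtracting $yw^\top$ is too expensive on columns where $|w_j|$ is large. Fix $\epsilon_1\in(0,\epsilon)$ and define
$$
S=\{j:|w_j|>\epsilon_1\},\qquad k_0=\frac{(\epsilon-\epsilon_1)^2\sigma^2}{16\log d}.
$$
We call the columns in $S$ *heavy* and the others *light*. The attack leaves the heavy columns alone. It makes the light columns describe a false label vector.

**Lemma 1 (Relabeling).** *Let $y'\in\{\pm1\}^m$ be any function of $(D,y,\mu_S,X_S)$ and independent coins. There is an explicit matrix $X^*$ with $X^*_S=X_S$ such that:*

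1. *Given $(D,y,y',\mu_S,X_S)$, the light columns of $X^*$ are i.i.d. $\mathcal N(0,\sigma^2I+s^2y'y'^\top)$.*
2. *With probability at least $1-2/d$, either $y'$ differs from $y$ in more than $k_0$ places, or $\max_{ij}|X^*_{ij}-X_{ij}|\le\epsilon$.*

The attacker sends $X^*$ when it is within budget, and $X$ otherwise.

This explains the exponent $\psi$. The light columns reveal only the partition $\{y',-y'\}$, so the heavy columns must decide which side is positive. They bias each label by about $\sqrt{|S|}/\sigma$. Flipping about $m\sqrt{|S|}/\sigma$ labels cancels this bias, and the attacker can afford nearly $\sigma^2$ flips. So the defense needs roughly $|S|\ge\sigma^6/m^2$.

## 5 Positive Results for Transductive Learning

### 5.1 Cluster and Orient

The following defense has one parameter $\theta>\epsilon$.

> **Algorithm 1 (Cluster and Orient).**
> 1. Let $v$ be a top right singular vector of $X'$. Put $c_i=\operatorname{sign}\langle v,X'_i\rangle\in\{\pm1\}$ and $r=\frac1m\sum_ic_iX'_i$.
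> 2. Put $u_j=\operatorname{sign}(w_j)\mathbf 1[|w_j|>\theta]$.
> 3. Output $\operatorname{sign}\langle u,r\rangle\cdot c$.

Step 1 uses no labels and has the following guarantee.

**Lemma 2 (Clustering).** *Let $\epsilon<\frac13$, $\sigma^2=d^{\kappa+o(1)}$ with $0<\kappa<1$, and $\sigma^2\log^3d\le m\le d^{O(1)}$. Let the $\mu_j$ be i.i.d. with mean zero and variance one, and either Gaussian or bounded. W.o.p., for every admissible $X'$ there is a sign $\xi$ such that:*

1. *$\xi c$ differs from $y$ in $O(\sigma^2)$ places.*
2. *$\sum_{j\in J}|\xi r_j-\mu_j|\le(\epsilon+o(1))|J|$, uniformly over sets $J$ with $|J|\ge\ell:=\sigma^6\log^3d/m^2$.*
3. *For each fixed $\eta>0$, fewer than $\sigma^2$ coordinates have $|\xi r_j-\mu_j|>\epsilon+\eta$.*

### 5.2 Transductive vs. Inductive: A Valid Separation

Proposition 1 works because a small shift makes the posterior symmetric. A wide gap in the support of the prior prevents this.

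Let $\pi$ be a symmetric, compactly supported law on $\mathbb R$ with variance one. Let $g(\pi)$ be the length of the longest bounded component of the complement of its support, or $0$ if there is none.

**Theorem 2.** *Fix $\epsilon\in(0,\frac13)$ and $\kappa\in(0,\frac23)$. Let $\sigma^2=d^{\kappa+o(1)}$ and $\mu\sim\pi^{\otimes d}$. There is $c_0>0$ such that:*

1. *If $g(\pi)>2\epsilon$, $n=1$ and $\sigma^2\log^3d\le m\le d^{O(1)}$, then w.o.p. a polynomial-time defense makes no mistakes under any attack.*
2. *If $g(\pi)<2\epsilon$ and $n\le c_0\sigma^2/\log d$, then $R(n,m)\to\frac12$, uniformly in $m$.*
3. *For any value of $g(\pi)$, if $n+m\le c_0\sigma^2/\log d$, then $R(n,m)\to\frac12$.*

For $\mu$ uniform on $\{\pm1\}^d$, parts (1) and (3) give a separation of the kind sought in [1], with a single label. They also show that the smallest batch size in (1) is optimal up to a factor $O(\log^4d)$.

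# Supplementary Material

Appendix A discusses related work. Appendices B and C prove Theorems 1 and 2.

## A Related Work

***The inductive Gaussian model.*** The attack that subtracts the posterior mean is due to Schmidt et al. [3]. Bhagoji et al. [4] developed the optimal transport view of attacks and gave an exact formula for the optimal inductive error under a Gaussian prior. The inductive threshold in Theorem 1 is implicit in that formula. Our contribution is the dependence on the batch size.

***Transductive robustness.*** Goldwasser et al. [10] study transduction with rejection. Montasser et al. [8] prove upper bounds for VC classes without rejection, and Hanneke and Shaeiri [9] have since obtained optimal VC rates inductively. These distribution-free results do not locate the Gaussian thresholds. The conference version [2] of [1] no longer lists the separation among its contributions. We know of no earlier lower bound in this model that covers every batch size.

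***Unlabeled and perturbed data.*** The label savings in [5, 6, 7] use clean unlabeled data. Clustering and principal components under entrywise perturbations are studied in [11, 12, 13], where the lower bounds also move one Gaussian sample onto another. The spectral step of Algorithm 1 is standard. The proof of Theorem 2(3) uses Rosenblatt's transform [14].

## B Proof of Theorem 1

For fixed $t>0$, put $\beta(t)=1-t^2/(a\epsilon^2)$. Since $\operatorname{Var}w_j=(a+o(1))\epsilon^2/(2\log d)$, Gaussian tail estimates give
$$
\mathbb E\,\#\{j:|w_j|>t\}=d^{\beta(t)+o(1)},\qquad \mathbb E\sum_{j:|w_j|>t}\mu_j^2=d^{\beta(t)+o(1)}. \tag{1}
$$
Note that $a<1/(1-\psi)$ means $\beta(\epsilon)<\psi$, and likewise with $\kappa$ in place of $\psi$.

### B.1 Lower bounds

Given $(D,\mu_S,X_S)$, the labels $y_i$ are independent with means
$$\tau_i=\tanh\Big(\sigma^{-2}\sum_{j\in S}\mu_jX_{ij}\Big).$$
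Given $(D,\mu_S)$, the mean of $|\tau_i|$ is the total variation distance between $\mathcal N(\mu_S,\sigma^2I)$ and $\mathcal N(-\mu_S,\sigma^2I)$. This is at most $\|\mu_S\|_2/\sigma$. By (1),
$$
\mathbb E|\tau_i|\le d^{(\beta(\epsilon_1)-\kappa)/2+o(1)}. \tag{2}
$$

**Part (1).** Choose $\epsilon_1<\epsilon$ with $\beta(\epsilon_1)<\psi$. Obtain $y'$ from $y$ as follows. Independently for each $i$ with $y_i\tau_i>0$, flip $y_i$ with probability $|\tau_i|/(1+|\tau_i|)$.

Given $(D,\mu_S,X_S)$, the vector $y'$ is uniform, and label $i$ is flipped with probability $|\tau_i|/2$. Let $B$ be the set of flipped labels. By (2) and $\psi\le\kappa$, we have $\mathbb E|B|=o(m)$.

We claim that $|B|\le k_0$ with probability $1-o(1)$.

- If $\psi=0$, then $\beta(\epsilon_1)<0$. By (1), $S$ and hence $B$ are empty with probability $1-o(1)$.
- If $\psi>0$, then $\beta(\epsilon_1)<3\kappa-2\gamma$. By (2), $\mathbb E|B|\le d^{\kappa-\Omega(1)}=o(k_0)$, and Markov's inequality applies.

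So the attacker sends the matrix $X^*$ of Lemma 1 with probability $1-o(1)$.

The vector $y'$ is uniform and independent of $(D,X_S)$. Given $(D,X_S,y')$, the law of the light columns depends on $y'$ only through $y'y'^\top$. Hence $(D,X^*,y')$ and $(D,X^*,-y')$ have the same law.

Any prediction from $(D,X^*)$ therefore disagrees with $y'$ in $m/2$ places on average. It disagrees with $y$ in at least $m/2-\mathbb E|B|=(1/2-o(1))m$ places on average. ∎

**Part (2), lower bound.** Choose $\epsilon_1<\epsilon$ with $\beta(\epsilon_1)<\kappa$. Since $\gamma>\kappa$, we have $m\ge k_0$. Set $y'_i=1$ for $i\le k_0$ and $y'_i=y_i$ otherwise. By Lemma 1, the attacker sends $X^*$ except with probability $2/d$.

The vector $y'$ depends only on the labels with index above $k_0$. So Lemma 1(1) shows that, for $i\le k_0$, the label $y_i$ still has mean $\tau_i$ given $(D,\mu_S,y',X^*)$. It is mispredicted with probability at least
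$$\tfrac12(1-\mathbb E|\tau_i|)-\tfrac2d=\tfrac12-o(1).$$
The expected number of mistakes is at least $(1/2-o(1))k_0=\Omega(\sigma^2/\log d)$. ∎

### B.2 Upper bounds

Let $u$ be as in Algorithm 1, with support $J$, and suppose $\beta(\theta)>0$. By (1) and Chernoff's bound, $|J|=d^{\beta(\theta)+o(1)}$ w.o.p. Given $D$, the variable $\langle u,\mu\rangle$ is Gaussian with mean at least $\theta|J|$ and variance at most $|J|$. Hence w.o.p.
$$
\langle u,\mu\rangle\ge(\theta-o(1))|J|. \tag{3}
$$

**Part (3).** Choose $\theta>\epsilon$ with $\beta(\theta)>\kappa$. W.o.p., for every $i$ and every attack,
$$
y_i\langle u,X'_i\rangle\ge(\theta-\epsilon-o(1))|J|-\sigma\sqrt{|J|}\log d>0 .
$$
So $x\mapsto\operatorname{sign}\langle u,x\rangle$ makes no mistakes. ∎

**Part (2), polynomial time.** Here $\psi=\max\{0,3\kappa-2\gamma\}$. Choose $\theta>\epsilon$ with $\beta(\theta)>\psi$. Since $\ell=d^{3\kappa-2\gamma+o(1)}$, we have $|J|\ge\ell$ w.o.p. By (3) and Lemma 2(2),
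$$\xi\langle u,r\rangle\ge(\theta-\epsilon-o(1))|J|>0 .$$
Algorithm 1 thus recovers $\xi$ and outputs $\xi c$, which has $O(\sigma^2)$ mistakes. ∎

**Part (2), optimal rate.** We add an exhaustive search that removes a factor $\log d$. Put
$$
k=\Big\lceil\frac{5\sigma^2}{(1-\kappa)\log d}\Big\rceil,\qquad h=\frac{\sqrt k}{\sigma},\qquad p=Q(3/h).
$$
Then $h\to0$ and $p=d^{-0.9(1-\kappa)+o(1)}$, so $dp\ge\sigma^2d^{\Omega(1)}$.

Having recovered $\xi$, the defender defines
$$\phi_j=\operatorname{sign}(\xi r_j)\mathbf 1[|r_j|\ge\tfrac32],\qquad \chi(x)=\operatorname{sign}(x)\mathbf 1[|x|\ge3/h^2].$$
For a set $B$ of $k$ rows and $z\in\{\pm1\}^m$, let
$$
T(B,z)=\sum_{j=1}^d\phi_j\,\chi\Big(\frac1k\sum_{i\in B}z_iX'_{ij}\Big).
$$
The defender outputs any $z$ with $T(B,z)>0$ for all such $B$, and guesses if none exists.

We show that w.o.p. $z=y$ qualifies under every attack. This suffices: if $z$ disagrees with $y$ throughout some $k$-set $B$, then $T(B,z)=-T(B,y)<0$. The output thus has fewer than $k$ mistakes.

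Call column $j$ *good* if $|\xi r_j-\mu_j|\le1/2$. By Lemma 2(3), fewer than $\sigma^2$ columns are not good. On a good column:

- $|\mu_j|\ge2$ implies $\phi_j\neq0$;
- $\phi_j\ne0$ implies $|\mu_j|\ge1$ and $\phi_j=\operatorname{sign}\mu_j$.

Fix $B$. The variables $G_j=\operatorname{sign}(\mu_j)k^{-1/2}\sum_{i\in B}y_iZ_{ij}$ are i.i.d. standard normal and independent of $\mu$. Moreover,
$$
\operatorname{sign}(\mu_j)\cdot\frac1k\sum_{i\in B}y_iX'_{ij}\ \ge\ |\mu_j|+\frac{G_j}{h}-\frac13 .
$$
So on a good column, the $j$th term of $T(B,y)$ is at least
$$
\mathbf 1\big[|\mu_j|\ge2,\ G_j\ge\tfrac3h-\tfrac{3h}2\big]-\mathbf 1\big[G_j\le-\tfrac3h\big].
$$

Neither indicator depends on the attack. The second has mean $p$. The first has mean $(2Q(2)e^{9/2}+o(1))p$, which exceeds $4p$ for large $d$.

By Chernoff's bound, except with probability $e^{-\Omega(dp)}$, the first indicators sum to at least $3dp$ and the second to at most $2dp$. There are at most $m^k=e^{O(\sigma^2)}$ sets $B$, so w.o.p. this holds for all of them. Each column that is not good costs at most $2$. Hence $T(B,y)\ge dp-2\sigma^2>0$.

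The failure events contribute $d^{-\omega(1)}$ to the expected error, which is therefore $O(k/m)$. ∎

### B.3 Tools

**Proof of Lemma 1.** Condition on $(D,y,y',\mu_S,X_S)$. Let $B=\{i:y_i\ne y'_i\}$, and let $A$ be its complement.

For a light column $j$, let $C\in\mathbb R^m$ be that column of $X$ minus $w_jy$. Its entries are $(\mu_j-w_j)y_i+\sigma Z_{ij}$. These vectors are independent across $j$, each with law $\mathcal N(0,\sigma^2I+s^2yy^\top)$. Put
$$
b=\mathbb E[\mu_j-w_j\mid C_B]=\frac{s^2\langle y_B,C_B\rangle}{\sigma^2+s^2|B|}.
$$
Then $W=C_A-by_A$ is a centered Gaussian vector independent of $C_B$.

Define column $j$ of $X^*$ to be $C^*$, where
$$C^*_B=C_B,\qquad C^*_A=C_A-2by_A=W-by_A.$$
Since $C_A=W+by_A$, this preserves the covariances within $A$ and within $B$, and negates those between $A$ and $B$. So $C^*\sim\mathcal N(0,\sigma^2I+s^2y'y'^\top)$, proving (1).

Each entry of column $j$ moves by at most $\epsilon_1+2|b|$. The variable $b$ is centered Gaussian with variance $s^4|B|/(\sigma^2+s^2|B|)\le|B|/\sigma^2$. If $|B|\le k_0$, then
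$$
\Pr[2|b|>\epsilon-\epsilon_1]\le2\exp\Big(-\frac{(\epsilon-\epsilon_1)^2\sigma^2}{8k_0}\Big)=2d^{-2}.
$$
A union bound over columns proves (2). ∎

**Proof of Lemma 2.** Put $\delta=(1-3\epsilon)/2$, $k_1=\lceil9\sigma^2/\delta^2\rceil$ and $N_B=\sum_{i\in B}y_iZ_i$. The following hold w.o.p.

- **(a)** $\|\mu\|_2=(1+o(1))\sqrt d$, $\|\mu\|_\infty\le\log d$, and $\|N_{[m]}\|_\infty\le\sqrt m\log d$.
- **(b)** $\|Z\|_{\rm op}\le2(\sqrt m+\sqrt d)$.
- **(c)** $\|N_B\|_2\le2\sqrt{k_1d}$ for all $B$ with $|B|=k_1$.
- **(d)** $\sum_{j\in J}|(N_B)_j|\le\sqrt{|B||J|(|B|+|J|)}\,\log d$ for all $B$ and $J$.

Items (a) and (b) are standard concentration bounds. Item (c) fails with probability at most $m^{k_1}e^{-d/2}$, and $k_1\log m=o(d)$.

For (d), each signed sum of $(N_B)_j$ over $J$ is $\mathcal N(0,|B||J|)$. For given sizes there are at most $(2md)^{|B|+|J|}$ choices of sets and signs. Each violates the bound with probability at most $e^{-(|B|+|J|)(\log d)^2/2}$, so a union bound applies.

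Let $\Delta=X'-X$, so that $\|\Delta\|_{\rm op}\le\epsilon\sqrt{md}$. By (b), $\sigma\|Z\|_{\rm op}=o(\sqrt{md})$. Hence
$$
(1-\epsilon-o(1))\sqrt{md}\le\|X'\|_{\rm op}=\|X'v\|_2\le\sqrt m\,|\langle\mu,v\rangle|+(\epsilon+o(1))\sqrt{md}.
$$
With $\xi=\operatorname{sign}\langle\mu,v\rangle$, this gives $\xi\langle\mu,v\rangle\ge(1-2\epsilon-o(1))\sqrt d$.

Let $B=\{i:\xi c_i\ne y_i\}$. Since $|\langle v,\Delta_i\rangle|\le\epsilon\sqrt d$, every $i\in B$ satisfies $-\xi y_i\langle v,Z_i\rangle\ge\delta\sqrt d/\sigma$. If $B$ contained a $k_1$-set $B'$, then
$$\|N_{B'}\|_2\ge k_1\delta\sqrt d/\sigma\ge3\sqrt{k_1d},$$
contradicting (c). So $|B|<k_1$, proving (1).

Next,
$$
\xi r-\mu=-\frac{2|B|}m\mu+\frac1m\sum_i\xi c_i\Delta_i+\frac\sigma mN_{[m]}-\frac{2\sigma}mN_B .
$$
By (a) and $m\ge\sigma^2\log^3d$, the sum of the first three terms has sup norm at most $\epsilon+o(1)$. By (d), the average absolute value of the last term over $J$ is at most
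$$
\frac{2\sigma\log d}m\Big(\frac{k_1}{\sqrt{|J|}}+\sqrt{k_1}\Big).
$$
This is $O(1/\sqrt{\log d})$ when $|J|\ge\ell$, proving (2).

Finally, $\ell\le\sigma^2$. If (3) failed, the set of offending coordinates would violate (2). ∎

**Lemma 3 (Transfer to the sphere).** *Let $n=o(\sigma^2)$ and fix $0<\epsilon'<\epsilon$. Consider the prior $\mathcal N(0,I)$ and the uniform prior on the sphere of radius $\sqrt d$. The value of $R$ for either prior at radius $\epsilon$ is at least its value for the other at radius $\epsilon'$, minus $o(1)$, uniformly in $m$.*

*Proof.* Let $\mu\sim\mathcal N(0,I)$, $\mu^\circ=\sqrt d\,\mu/\|\mu\|_2$ and $t=\|\mu-\mu^\circ\|_2$. Since $t\le|\|\mu\|_2^2-d|/\sqrt d$, we have $\mathbb Et^2\le2$.

Given $\mu$, the training sets for $\mu$ and $\mu^\circ$ are within total variation distance $\sqrt n\,t/\sigma$. So they can be coupled to coincide with probability $1-o(1)$.

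Use the same $y$ and $Z$ for both test sets. Their entries then differ by at most $t\|\mu\|_\infty/\|\mu\|_2$, which tends to $0$ in probability.

An attacker in one model samples the other model's data from its conditional law under this coupling, and runs any radius-$\epsilon'$ attack on them. With probability $1-o(1)$, the training sets agree and the output is within $\epsilon$ of the actual test matrix. ∎

The conditions on $a$ and $\epsilon$ in Theorem 1 are strict, so they survive a small change of radius. Lemma 3 therefore gives the theorem's last assertion.

## C Proof of Theorem 2

Let $[-M,M]$ be the convex hull of the support of $\pi$.

**Part (1).** Let $(\alpha_1,\alpha_2)$ be a gap of length greater than $2\epsilon$. By symmetry we may assume $\alpha_1+\alpha_2\ge0$, so $\alpha_2>\epsilon$. Define the odd function
$$f(t)=\operatorname{sign}(t)\,\mathbf 1\big[|t|>\tfrac{\alpha_1+\alpha_2}2\big],$$
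and apply it to vectors coordinatewise.

The jumps of $f$ lie at distance at least $(\alpha_2-\alpha_1)/2>\epsilon$ from the support. By Lemma 2(3), w.o.p. $\xi f(r)$ and $f(\mu)$ differ in fewer than $\sigma^2$ coordinates.

The event $f(\mu_j)\neq0$ has positive probability and implies $|\mu_j|\ge\alpha_2$. So w.o.p.
$$\langle f(\mu),\mu\rangle-\epsilon\|f(\mu)\|_1\ge(\alpha_2-\epsilon)\|f(\mu)\|_1=\Omega(d).$$

Let $x$ be the training point or any perturbed test point, with label $y_x$ and noise $z$. W.o.p., all these points satisfy $|\langle f(\mu),z\rangle|\le\sqrt d\log d$ and $\|x\|_\infty\le2\sigma\log d$. Therefore
$$
y_x\,\xi\langle f(r),x\rangle\ge\Omega(d)-\sigma\sqrt d\log d-4\sigma^3\log d>0,
$$
because $\kappa<2/3$. The training point reveals $\xi$, and then $\operatorname{sign}(\xi\langle f(r),x\rangle)$ is correct on the whole batch. ∎

**The posterior.** After $N\le c_0\sigma^2/\log d$ labeled examples, the coordinates of $\mu$ are conditionally independent. Coordinate $j$ has law
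$$
\rho(dt)\propto e^{\lambda t-Nt^2/(2\sigma^2)}\pi(dt),\qquad \lambda=\sigma^{-2}\sum_{(x,y)} yx_j .
$$
Except with probability $2d^{-3}$, and for large $d$,
$$|\lambda|\le MN/\sigma^2+\sqrt{6N\log d}/\sigma\le3\sqrt{c_0}.$$
So for any fixed $\eta>0$, a small enough $c_0$ ensures
$$
\|\rho-\pi\|_1\le\eta . \tag{4}
$$
With probability $1-o(1)$, this holds for all $j$ and all prefixes of the data of length at most $c_0\sigma^2/\log d$. Since $\pi$ is symmetric, the reflection $\rho^-$ of $\rho$ also satisfies (4).

**Part (2).** For $x\in[-M,M-2\epsilon]$, the interval $(x,x+2\epsilon)$ meets the support. Its mass is a positive, lower semicontinuous function of $x$, and so is at least some $\eta_0>0$. Take $\eta=\eta_0/2$, and condition on a training set satisfying (4). For every $x$,
$$
\rho^-(-\infty,x+2\epsilon]\ge\rho(-\infty,x].
$$
This follows from (4) for $x\in[-M,M-2\epsilon]$, and is trivial elsewhere. The same holds with $\rho$ and $\rho^-$ exchanged. Their quantile functions thus differ by at most $2\epsilon$.

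Let $q_j$ be the posterior quantile function of coordinate $j$. Write $\mu_j=q_j(U_j)$ with $U_j$ independent and uniform. The attacker can sample these from their conditional law given $\mu$ and $D$.

Almost everywhere, the quantile function of the reflected law is $t\mapsto-q_j(1-t)$. Hence
$$\nu_j=\tfrac12\big(q_j(U_j)-q_j(1-U_j)\big)$$
satisfies $|\nu_j-\mu_j|\le\epsilon$ almost surely. The vector $\nu$ is symmetric given $D$. The attacker sends $y\nu^\top+\sigma Z$, and the argument of Proposition 1 gives conditional error $1/2$. ∎

**Part (3).** Take $\eta=\epsilon/(2M)$. For a law $\rho$ on $[-M,M]$, let
$$H_\rho(x)=\int\Phi\big((x-t)/\sigma\big)\,\rho(dt).$$

Given $D$, $y$ and the first $i-1$ rows of $X$, the entries of row $i$ are independent. Entry $j$ has distribution function $H_{\rho_{ij}}$, where $\rho_{ij}$ is the posterior law of $y_i\mu_j$. Define
$$X^*_{ij}=H_\pi^{-1}\big(H_{\rho_{ij}}(X_{ij})\big).$$
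By induction on rows, the entries of $X^*$ are i.i.d. with distribution function $H_\pi$ and are independent of $(D,y)$. Any prediction from $(D,X^*)$ has expected error $1/2$.

It remains to check the budget. With probability $1-o(1)$, every $\rho_{ij}$ satisfies (4) and every $|X_{ij}|\le2\sigma\log d$.

Let $p_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Uniformly for $|x|\le2\sigma\log d$ and $|t|\le M+1$, we have $p_\sigma(x+t)=(1+o(1))p_\sigma(x)$. For such $x$, and $\rho$ satisfying (4),
$$
|H_\rho(x)-H_\pi(x)|=\Big|\int\Big(\Phi\big(\tfrac{x-t}\sigma\big)-\Phi\big(\tfrac x\sigma\big)\Big)(\rho-\pi)(dt)\Big|\le(1+o(1))M\eta\,p_\sigma(x).
$$
Also $H_\pi'=(1+o(1))p_\sigma(x)$ on $[x-1,x+1]$. Hence $|X^*_{ij}-X_{ij}|\le(1+o(1))M\eta\le\epsilon$ for all $i,j$, and the attacker can send $X^*$ with probability $1-o(1)$. ∎
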